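# Constant-Close Average-Linkage Clustering in $O((\log\log\log n)^2)$ Massively Parallel Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-linkage builds a hierarchy through a long sequence of greedy merges. Lattanzi, Lavastida, Lu and Moseley call a clustering algorithm $\alpha$-close if each of its decisions costs at most $\alpha$ times the best available one, and they asked whether average-linkage can be scaled in this sense. We show that, for metric inputs of polynomial aspect ratio, this takes far fewer than $\log n$ rounds.

We give a randomized $O(1)$-close algorithm that runs in $O((\log\log\log n)^2)$ massively parallel rounds with memory $O(n^\delta)$ per machine, for any fixed $\delta>0$. Its total memory is $\tilde O(nm+n^{1+\epsilon})$ for points in $\mathbb R^m$ and any fixed $\epsilon>0$, and $\tilde O(n^2)$ for an arbitrary metric. A variant is $(\log\log n)^{O(1)}$-close and runs in $O(1)$ rounds. Both algorithms also output the merge heights. Under the one-versus-two-cycles conjecture, no $o(\log n)$-round algorithm does the same for single-linkage.

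**Keywords:** Hierarchical Clustering, Average-Linkage, Massively Parallel Computation

## 1 Introduction

Agglomerative clustering starts from singletons and repeatedly joins the two nearest clusters. In average-linkage, one of its most widely used forms, the distance between two clusters is the mean distance between their points. Each merge changes the distances that govern later merges, which makes the method hard to distribute.

Lattanzi, Lavastida, Lu and Moseley [16] proposed to relax such methods by allowing every decision to be a factor $\alpha$ worse than the best one. They obtained $O(1)$-close divisive algorithms in $O(\log n)$ rounds, and an $O(\log^2 n)$-close centroid-linkage algorithm in $O(\log^2 n\log\log n)$ rounds. They left average-linkage open. Dhulipala et al. [7] later gave a $(1+\epsilon)$-close algorithm of polylogarithmic depth for average-linkage on similarity graphs, and proved the exact problem P-complete. Bateni et al. [4] reached polylogarithmic depth for centroid-linkage and Ward's method in low dimension.

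These agglomerative algorithms visit the $\Theta(\log n)$ distance scales in order, because the clusters of one scale are the input of the next. Much faster algorithms exist for flat clustering [5] and approximate spanning trees [14, 19]. Their guarantees concern a total cost, however, whereas closeness constrains every merge. To our knowledge, no $o(\log n)$-round algorithm with strongly sublinear local memory was known to be $O(1)$-close to average-linkage in high dimension or in general metrics.

**Our Contribution:** We show that the scales need not be visited in order. Our algorithms are randomized, assume a metric of polynomial aspect ratio, and use memory $O(n^\delta)$ per machine.

**Scalable Algorithms:** We obtain constant closeness in $O((\log\log\log n)^2)$ rounds (Theorem 1), and closeness $(\log\log n)^{O(1)}$ in constantly many rounds (Theorem 2). Euclidean input needs $\tilde O(n^{1+\epsilon})$ total memory after dimension reduction. A distance matrix needs memory nearly linear in its size.

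**Techniques:** We first clear one scale in $(\log\log n)^{O(1)}$ steps of communication between nearby clusters. A convex potential shows that these steps can all use the same radius, up to a constant, so their losses do not accumulate. We then let different regions of the data be at different scales. Each cluster simulates all scales at which its surroundings fit on one machine. After $O(\log\log\log n)$ further sweeps, cheap merges reduce the number of clusters by a polynomial factor.

**Limits:** Single-linkage is usually regarded as the easiest method to parallelize. Under the one-versus-two-cycles conjecture, the same output for single-linkage cannot be computed in $o(\log n)$ rounds, even with closeness $n^{o(1)}$. We also show that in general metrics, average-linkage with closeness below $3/2$ is at least as hard as bipartite maximal matching.

## 2 Preliminaries

**Problem Input:** We are given a metric space $(S,d)$ on $n$ points whose nonzero distances lie in $[1,2^J)$, where $J=O(\log n)$. It is presented either as a distance matrix or as points in Euclidean space $\mathbb R^m$ with $m\le n^{O(1)}$.

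**Average Distances:** For nonempty $A,B\subseteq S$, possibly overlapping, let $d(A,B)$ be the mean of $d(a,b)$ over $A\times B$. Averaging the triangle inequality gives
$$d(A,B)\le d(A,C)+d(C,B),\qquad\text{and hence}\qquad d(A,A)\le 2d(A,B). \tag{1}$$
For disjoint $A$ and $B$,
$$d(A\cup B,C)=\frac{|A|\,d(A,C)+|B|\,d(B,C)}{|A|+|B|}. \tag{2}$$

**Problem Output:** We use the closeness of [16], and also ask for approximate merge costs.

**Definition 1 ($\alpha$-close dendrogram).** *Consider a binary tree with leaf set $S$ whose internal nodes have heights that do not decrease toward the root. Execute its merges in order of height, children before parents. The tree is $\alpha$-close if, whenever $A$ and $B$ are merged at height $h$, we have $d(A,B)\le\alpha h$ and every two current clusters are at distance at least $h$.*

**Computational Model:** Fix $\delta,\epsilon\in(0,1)$. Each machine stores $O(n^\delta)$ words, and sends and receives that many per round. Sorting and prefix sums, and hence joins and aggregation by key, take $O(1)$ rounds and nearly linear memory [13]. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for a constant $C$ of our choice. Logarithms are binary and $n$ is sufficiently large. We set
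$$\kappa=\min(\delta,\epsilon)/10,\qquad k=\lfloor n^\kappa\rfloor .$$

Euclidean input is first mapped to dimension $O(\log n)$, with distortion at most 2 w.h.p., by a random linear map [15]. This takes $O(1)$ rounds and $\tilde O(nm)$ memory, and at most doubles the closeness.

We cite one distributed algorithm. In a network of at most $n$ nodes and maximum degree $\Lambda$, a maximal independent set can be found w.h.p. in $O(\log\Lambda)+(\log\log n)^{O(1)}$ steps of communication between neighbors [10, 20].

**Access to Distances:** An *$(R,\Delta)$-list* with *slack* $c$, for a cluster $A$ in a family $\mathcal B$, is a set of at most $\Delta$ clusters of $\mathcal B\setminus\{A\}$, each within distance $cR$ of $A$. If it has $\Delta$ members it is called *full*. Otherwise it must contain every cluster of $\mathcal B\setminus\{A\}$ within distance $R$ of $A$.

At times we freeze a family of disjoint clusters and call them *atoms*. A *proxy* is a metric $D$ on the atoms with $d(X,Y)\le D(X,Y)\le5d(X,Y)$ for $X\ne Y$. We extend $D$ to unions of atoms by size-weighted averaging. Then $D$ satisfies (1) and (2), and $d\le D\le 5d$ on disjoint unions.

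**Lemma 1.** *The following take $O(1)$ rounds w.h.p., with total memory $\tilde O(n^2)$ for matrix input and $\tilde O(n^{1+\epsilon})$ for Euclidean input.*

*(a) Computing $(R,\Delta)$-lists in a given family for all current clusters, where $\Delta\le k$. The slack is $c=1$ for matrix input and $c=O(1/\epsilon)$ for Euclidean input.*

*(b) Given $O(n)$ sets of $O(k)$ atoms, placing each set on a machine together with its distances under one common proxy.*

*Proof.* For a matrix, compute all cluster distances by aggregation, and let $D=d$ on distinct atoms.

For Euclidean input we use centroids and mean deviations, as in [1]. Let $\mu_A$ be the centroid of $A$, and let $\sigma_A$ be the mean distance of its points from $\mu_A$. Convexity and (1) give
$$\|\mu_A-\mu_B\|\le d(A,B)\le\|\mu_A-\mu_B\|+\sigma_A+\sigma_B,\qquad \sigma_A\le d(A,A)\le2d(A,B).$$
Thus $D(X,Y)=\|\mu_X-\mu_Y\|+\sigma_X+\sigma_Y$ for $X\neq Y$ is a proxy, which proves (b).

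For (a), ignore clusters with $\sigma_A>2R$, since nothing is within $R$ of them. Hash the other centroids by $x\mapsto\lfloor(\langle g,x\rangle+\xi)/(c_0R)\rfloor$, where $g$ is a standard Gaussian vector and $\xi$ is uniform in $[0,c_0R]$ [6]. Points within distance $R$ collide with probability at least $1-1/c_0$. Points farther apart than $c_0R$ collide with probability at most $1/2$.

Concatenate $C\log n$ such functions for a large constant $C$, set $c_0=4C/\epsilon$, and build $n^{\epsilon/2}\log^2n$ independent tables. W.h.p. every near pair shares a bucket and no far pair does. Each bucket retains up to $\Delta+1$ members of the family. Each cluster lists as many other clusters retained by its buckets as it can, up to $\Delta$. If its list is not full, none of its buckets was truncated. The slack is $c_0+4$. ∎

From now on $c$ denotes this slack. We may run polylogarithmically many instances of Lemma 1 simultaneously.

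## 3 A Framework for Merging Out of Order

Our algorithms may perform an expensive merge in one region before a cheap merge in another. The following bookkeeping ensures that the merges can be sorted afterwards. Certifying out-of-order merges by a local condition is an idea used in TeraHAC [8].

**Definition 2 (State).** *A state is a partition of $S$ together with an integer level $\lambda(A)\ge0$ for each cluster, such that $d(A,B)\ge2^{\lambda(A)}$ for all distinct clusters $A,B$. An $\alpha$-merge replaces two clusters of the same level $j$, at distance at most $\alpha2^j$, by their union at level $j$. A raise increases some levels in such a way that the result is a state.*

The singletons at level 0 form a state, and by (2) an $\alpha$-merge leads to a state. Also by (2), a group of level-$j$ clusters with pairwise distances at most $\alpha2^j$ can be united by $\alpha$-merges along any binary tree. We always use a balanced one. While at least two clusters remain, all levels are below $J$.

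**Lemma 2.** *Suppose a sequence of $\alpha$-merges and raises leads from the singletons to one cluster. Give each merge at level $j$ the height $2^j$. The resulting dendrogram is $\alpha$-close.*

*Proof.* Heights do not decrease toward the root, and a merge of height $2^j$ costs at most $\alpha2^j$. Execute the merges in order of height, and let $X,Y$ be two clusters present just before a merge of height $2^j$. Each is eventually consumed by a merge of level at least $j$.

Suppose that the original sequence consumes $X$ no later than $Y$. Just before it consumes $X$, that cluster has level at least $j$, and $Y$ is a union of other clusters of the state. By (2), $d(X,Y)\ge2^j$. ∎

We measure progress against a small set $L\subseteq S$ of *landmarks*, which appears only in the analysis. Let $\rho(A)$ be the mean, over $a\in A$, of the distance from $a$ to its nearest landmark. Then
$$\rho(A)\le\rho(B)+d(A,B). \tag{3}$$

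**Definition 3 (Anchored state).** *A state is $Q$-anchored by $L$ if $\rho(A)\le Q\,2^{\lambda(A)}$ for every cluster $A$.*

Merges and raises preserve this property. Our plan is to reach a state anchored by few landmarks, reduce $Q$ to a constant, and then merge clusters that share a landmark.

## 4 Fast Parallel Algorithms for Average-Linkage

This section proves the two main results.

**Theorem 1.** *Fix $\delta,\epsilon\in(0,1)$. For $n$ points with nonzero distances in $[1,n^{O(1)}]$, an $\alpha$-close average-linkage dendrogram can be computed w.h.p. in $O((\log\log\log n)^2)$ rounds with local memory $O(n^\delta)$, where:*

- *for points in $\mathbb R^m$, $m\le n^{O(1)}$, we have $\alpha=O(\epsilon^{-2})$ and total memory $\tilde O(nm+n^{1+\epsilon})$;*
- *for a metric given as a matrix, $\alpha$ is an absolute constant and the total memory is $\tilde O(n^2)$.*

**Theorem 2.** *Under the same assumptions and memory bounds, a $(\log\log n)^{O(1)}$-close average-linkage dendrogram can be computed w.h.p. in $O(1)$ rounds.*

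The constants in the round bounds depend on $\delta$ and $\epsilon$.

### 4.1 Thinning Crowded Regions

This subsection uses only (1), (2) and lists. It therefore also applies with a proxy $D$ in place of $d$, with all sets restricted to unions of atoms.

Define the *crowding* of a family $\mathcal F$ of disjoint clusters by
$$\Phi_R(\mathcal F)=\max_{Z\neq\emptyset}\ \sum_{A\in\mathcal F}\max\Big(0,\,1-\frac{d(Z,A)}R\Big).$$
At most $2\Phi_R(\mathcal F)$ clusters lie within distance $R/2$ of any set $Z$.

A *size class* consists of the clusters with a given value of $\lfloor\log|A|\rfloor$. We reduce crowding by forming large groups inside each class. This is a minimum-size clustering problem (compare [9]), made easier by accepting groups much smaller than the neighborhoods.

**Algorithm 1: Gather$(\mathcal F,R,\Delta)$.** Let $q=\Delta^{1/4}$. In each size class separately:

1. Compute $(2R,\Delta)$-lists. Call a cluster full if its list is full. The *load* of a cluster is the number of full lists containing it. Mark each full cluster independently with probability $q^{-2}$.
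2. Every cluster of load above $q^5$ becomes a *leader of type I*. It invites the full clusters that list it.
3. A full cluster becomes a *leader of type II* if all members of its list have load at most $q^3$, or if it is marked and they all have load at most $q^5$. It invites the members of its list.
4. Every cluster independently picks a random type, and accepts a uniformly random invitation of that type if it has one. The clusters that accept a leader's invitation form its group. A leader need not belong to its own group, and a leader of both types has two groups.
5. Every full cluster not yet in a group joins the group of a leader at most three list edges away, ignoring edge directions. Merge each group.

**Lemma 3.** *Let $\log^8n\le\Delta\le k$. W.h.p. Gather puts every full cluster in a group, and every group has at least $\Delta^{1/4}/12$ members, pairwise within distance $12cR$. The new family $\mathcal F'$ satisfies*
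$$\Phi_R(\mathcal F')\le24\,\Delta^{-1/4}\,\Phi_R(\mathcal F)+\Delta(1+\log n).$$

*Proof.* We have $q\ge\log^2n$. By Chernoff bounds, w.h.p. every cluster of load at most $q^5$ is listed by at most $2q^3$ marked clusters, and every cluster of load above $q^3$ is listed by at least one. Condition on this.

A cluster receives at most $q^4$ invitations of type I and at most $3q^3$ of type II. A leader of type I sends more than $q^5$ invitations, and a leader of type II sends $q^4$. Every leader thus expects at least $q/6$ acceptances. These are independent, so w.h.p. it receives at least $q/12$.

If a full cluster $x$ is not a leader, it lists some $y$ of load above $q^3$. Some marked $x'$ also lists $y$, and $x'$ either is a leader of type II or lists a leader of type I. Step 5 therefore succeeds. Two members of a group are at most six list edges apart, hence within distance $12cR$.

Now fix $Z$. By (2) and convexity, the contribution of a merged group to the sum defining $\Phi_R$ is at most the size-weighted mean of its members' contributions. Sizes within a class differ by a factor less than 2, so each weight is at most $24/q$.

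The ungrouped clusters of one class that contribute to the sum are pairwise within $2R$. Their lists are not full, so there are at most $\Delta$ of them. There are at most $1+\log n$ classes. ∎

With the distance $d$, Gather takes $O(1)$ rounds, by Lemma 1 and aggregation along list edges.

**Corollary 1 (Thinning).** *For $1\le s\le\log n$, a fixed sequence of $O(1+\log s)$ calls to Gather, all with the same $R$, achieves $\Phi_R\le\max(n^{1/s},\log^{17}n)$ w.h.p.*

*Proof.* Maintain an upper bound $M$ on $\Phi_R$, initially $n$. While $M$ exceeds the target, call Gather with $\Delta=\min(k,\lfloor\sqrt M\rfloor)\ge\log^8n$. Since $\Delta\le M/\Delta$, Lemma 3 allows us to replace $M$ by $M\Delta^{-1/5}$. Only $O(1)$ calls have $\Delta=k$. Every later call replaces $M$ by at most $M^{0.91}$. ∎

### 4.2 Separating One Scale Locally

Fix atoms and a proxy $D$, and let $\mathcal F$ be a family of disjoint unions of atoms. All distances in this subsection refer to $D$. We want to push the clusters to distance $u$ from one another, using merges of cost $O(u)$.

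After thinning, the remaining difficulty is the wide range of cluster sizes. Among clusters of similar size we give priority to dense neighborhoods, in the spirit of [18]. Among clusters of very different sizes we let heavy clusters absorb light ones, using the bit-by-bit elimination of [3].

**Algorithm 2: Separate$(\mathcal F,u)$.** Let $\Lambda=2\log^{17}n+1$, $b=\lceil\log(8\Lambda)\rceil$ and $v=16u$.

1. *Thin.* Apply Corollary 1 with $R=1000u$, $s=\log n$ and lists of slack 1. Then give the label $i$ to each cluster whose size is in $[2^{bi},2^{b(i+1)})$.
2. *Separate equal labels.* Do the following among the clusters of each label.
   - Let the core $K(x)$ consist of $x$ and the clusters within $4v$ of it. Let $w(x)$ be the total size of the core, and call $\lfloor\log w(x)\rfloor$ the rank of $x$.
   - Call two clusters adjacent if they are within $30v$. For each rank in decreasing order, choose as *centers* a maximal independent set among the clusters of that rank that have no adjacent center yet.
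   - Assign $K(a)$ to each center $a$. Assign every remaining cluster to an adjacent center of at least its own rank. Merge each group, keeping its label.
3. *Separate labels of equal parity.* Let $H$ join two clusters if their labels have equal parity and their distance is below $8u$. Initially every cluster is a root. Go through the bit positions of the labels, least significant first. At each position, a root with bit 0 looks for an $H$-adjacent root with bit 1 and the same higher bits. If it finds one, it takes that root as its parent and stops being a root. Finally, merge each tree from the leaves upward.
4. *Finish.* Merge every pair of clusters at distance below $u$.

**Lemma 4.** *W.h.p. Separate merges only groups with pairwise distances at most $12000u$, and the resulting clusters have pairwise distances at least $u$.*

*Proof.* **Step 1.** The cost bound follows from Lemma 3. Afterwards every cluster has at most $\Lambda-1$ others within distance $500u\ge30v$.

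**Step 2.** Centers are more than $30v$ apart, so their cores are disjoint. By maximality, every non-center has an adjacent center of at least its own rank. A group thus has at most $\Lambda$ members, pairwise within $60v$.

We claim that distinct merged groups $A,A'$ of one label satisfy $D(A,A')\ge v$. Suppose not, and let $a,a'$ be their centers. Some member $x$ of $A$ has $D(x,A')<v$, so $D(x,A)<2v$. If $x\in K(a)$, then $D(a,A)<6v$.

If $x\notin K(a)$, then $w(x)<2w(a)$. By Markov's inequality, the members within $4v$ of $x$ hold more than half of the points of $A$. Hence $|A|<2w(x)<4w(a)$, so $K(a)$ holds more than a quarter of the points of $A$. By Markov's inequality again, some $y\in K(a)$ has $D(x,y)<8v$. Therefore $D(a,A)<4v+8v+2v=14v$.

In both cases $D(a,A)<14v$, and likewise $D(a',A')<14v$. This gives $D(a,a')<29v$, a contradiction.

**Step 3.** Clusters of equal label are now at least $16u$ apart. So a cluster and its $H$-neighbors all have different labels. By induction, after a bit position has been processed, adjacent roots differ in some higher bit. The final roots are therefore independent in $H$. A parent has a larger label than its child, and is still a root after the position at which it was chosen. The trees thus have depth $O(\log\log n)$.

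A cluster of label $i$ has size in $[2^{bi},\Lambda2^{b(i+1)})$. If $y$ has label $i$, its children have distinct labels among $i-2,i-4,\dots$. Their total size is therefore at most $2\Lambda2^{b(i-1)}\le|y|/4$. Let $\hat y$ be the union of the subtree of $y$. Induction from the leaves gives $|\hat y|\le\frac32|y|$.

A second induction shows that $D(y,\hat y)\le32u$ whenever $y$ has an $H$-neighbor. Indeed, $D(y,y)\le16u$ by (1), and $D(y,\hat x)\le8u+32u$ for each child $x$. The sets $\hat x$ hold at most a third of $\hat y$, so $D(y,\hat y)\le16u+40u/3\le32u$.

The group formed by $y$ and these sets $\hat x$ thus has pairwise distances at most $80u$. For distinct final roots $y,y'$ of equal parity,
$$D(\hat y,\hat y')\ge\tfrac49D(y,y')\ge2u.$$

**Step 4.** A pair at distance below $u$ has opposite parities. No cluster lies in two such pairs, since its two partners would have equal parity and distance below $2u$. Once these disjoint pairs are merged, all distances are at least $u$ by (2). ∎

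Now regard the atoms as processors with names and private random bits. Each atom initially knows the cluster containing it. A processor that has heard of two atoms may use their sizes and their $D$-distance.

**Lemma 5.** *There are an absolute constant $\gamma$ and a bound $T=(\log\log n)^{O(1)}$ such that Separate can be executed in $T$ synchronous steps, with messages only between atoms within distance $\gamma u$. At the end, each atom knows its cluster and the merges that formed it.*

*Proof.* First let the clusters be the processors. Every message and every merge involves clusters within distance $O(u)$. Steps 1, 3 and 4 of the algorithm need $O(\log\log n)$ communication steps. In Step 2 each label has $O(b+\log\Lambda)=O(\log\log n)$ possible ranks, and each rank needs one maximal independent set in a graph of degree at most $\Lambda$.

To run this on atoms, let each cluster $A$ be hosted by an atom $X_A\subseteq A$ that minimizes $D(X_A,A)$. For every $B$ we have $D(X_A,A)\le D(A,A)\le2D(A,B)$. Hence
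$$D(X_A,X_B)\le5D(A,B).$$
Hosts of nearby clusters can therefore find each other by announcing their clusters to all atoms within distance $\gamma u$. A member of a merged group is within $O(u)$ of the union, so its host reaches the new host in one step. Finally, the results are relayed back along the chains of hosts, which multiplies the number of steps by at most a constant. ∎

We enforce these bounds in every execution by skipping any action that would violate them. W.h.p. nothing is skipped.

The output of an atom $X$ then depends only on the atoms from which a chain of messages could reach $X$. A machine that holds a superset of those atoms, with their data, random bits and mutual distances, obtains this output by simulation. All such simulations agree with one global execution.

### 4.3 Advancing All Scales at Once

We use locality in two ways. The first lets each cluster pass through all scales at which its surroundings are sparse. The alternative between a small ball and a nearby landmark is familiar from distance oracles [21] and parallel connectivity [2].

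**Lemma 6 (Jump).** *There is $\ell=(\log\log n)^{O(1)}$ for which the following can be done w.h.p. in $O(1)$ rounds, using $O(1)$-merges and raises.*

*(a) A state with $N>k$ clusters can be turned into a state that is $(6c\ell+20)$-anchored by a set of $O((N/k)\log n)$ landmarks.*

*(b) A state with at most $k$ clusters can be turned into a single cluster.*

*Proof.* Freeze the current clusters as atoms. We prove (a) first, and fix $\ell=O(T)$ below.

*Horizons.* Compute $(\ell2^j,k)$-lists for $j=0,\dots,J$. Let the horizon $\tau(X)$ be the largest $j$ for which the list of $X$ is not full, or 0 if there is none. The list for $j=J$ is full, so $\tau(X)<J$.

The list for $j=\tau(X)+1$ consists of $k$ atoms within distance $2c\ell2^{\tau(X)}$ of $X$. Random sampling shows that some set of $O((N/k)\log n)$ atoms meets all $N$ of these lists. From each atom $Z$ of this set, take as a landmark a point $z$ with $d(z,Z)\le d(Z,Z)$. By (1), $d(X,z)\le3d(X,Z)$. Hence every atom satisfies
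$$\rho(X)\le6c\ell\,2^{\tau(X)}. \tag{4}$$

*The process.* For $j=0,\dots,J-1$, perform the following iteration with $u=10\cdot2^j$.

1. Call a cluster *active* if it has level $j$ and contains an atom with horizon above $j$.
2. Run Separate on the active clusters.
3. Raise each resulting cluster to level $j+1$, unless an inactive cluster of level at most $j$ lies within $D$-distance $u$ of it.

These raises are valid. A raised cluster has $D$-distance at least $u$, and so $d$-distance at least $2^{j+1}$, from every other cluster that had level at most $j$. A cluster of higher level is at least that far away by the definition of a state.

*Anchoring.* Let $Q=6c\ell+20$. We prove by induction on $j$ that every final cluster $A$ of level $j$ has $\rho(A)\le Q2^j$.

If $A$ was inactive in iteration $j$, all its atoms have horizon at most $j$, and (4) gives $\rho(A)\le6c\ell2^j$. Otherwise $A$ was blocked by an inactive cluster $B$ of level at most $j$ with $d(A,B)\le10\cdot2^j$. This $B$ is never changed again. If $B$ has level $j$, then (3) and the first case give $\rho(A)\le(6c\ell+10)2^j$. If its level is smaller, then (3) and induction give $\rho(A)\le(Q/2+10)2^j\le Q2^j$.

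*Simulation.* By Lemma 5, with $O(T)$ further steps to test for and announce the raises, iteration $i$ takes $O(T)$ steps with messages of range $O(2^i)$. A chain of messages through iterations $0,\dots,j-1$ thus has total $D$-length $O(T2^j)$. Choose $\ell$ so that this is at most $\ell2^j$.

If $\tau(X)>0$, the list of $X$ for $j=\tau(X)$ contains every other atom within $D$-distance $\ell2^{\tau(X)}$, because $d\le D$. Send $X$ and this list to one machine, together with levels, horizons and random bits. The machine computes the cluster containing $X$ after iteration $\tau(X)-1$, and reports it with its level and merge history. An atom of horizon 0 reports itself.

Every final cluster is reported with its final level. If it last took part in iteration $j$, it contains an atom of horizon above $j$, and that atom reports it. If it never took part, it is an atom and reports itself. All reports describe one execution. Each atom therefore finds its final cluster by taking the largest reported set containing it, with the largest level reported for that set. A report has at most $k$ atoms, so this takes $O(1)$ rounds.

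For (b), place all atoms on one machine and run the process with infinite horizons. No cluster is ever blocked, so all clusters reach level $J$. Hence only one remains. ∎

The second use of locality advances every cluster by one level, unless a nearby cluster lags behind it.

**Lemma 7 (Sweep).** *W.h.p., in $O(\log\log\log n)$ rounds and using $O(c^2)$-merges and raises, a state that is $Q$-anchored by $L$ can be turned into one that is $(Q/2+2c)$-anchored by $L$.*

*Proof.* We first make the clusters of level $j$ pairwise at least $2^{j+1}$ apart, for all $j$ simultaneously. Let $u=10\cdot2^j$ and $r=\gamma u$.

Apply Corollary 1 to the clusters of level $j$, with distance $d$, $R=2cr$ and $s=3T/\kappa$. This takes $O(\log T)$ rounds and uses $O(c^2)$-merges. Afterwards each of these clusters has at most $2n^{1/s}$ others within distance $cr$. Freeze them as atoms.

Their $(r,k)$-lists are not full. The lists therefore define an undirected graph, of degree at most $2n^{1/s}$, that contains every pair at $D$-distance at most $r$. A neighborhood of radius $2T$ in this graph has at most
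$$(3n^{1/s})^{2T}=n^{2\kappa/3+o(1)}\le k$$
vertices. By repeatedly doubling the radius [17], each atom collects its neighborhood of radius $T$ in $O(\log T)$ rounds, using $\tilde O(k^2)$ words. It then simulates Separate. By Lemma 4, the resulting clusters have pairwise $d$-distances at least $u/5=2^{j+1}$.

Next, for each cluster $A$ of level $j$, compute a $(2^{j+1},1)$-list among the clusters of lower level. Raise $A$ to level $j+1$ if its list is empty. This is valid, because $A$ is then at distance at least $2^{j+1}$ from all other clusters, whether of lower, equal or higher level.

Before the raises, the state is still $Q$-anchored. A raised cluster thus satisfies the anchoring condition with $Q/2$. If $A$ is not raised, some cluster $B$ that had level at most $j-1$ satisfies $d(A,B)\le2c\,2^j$. By (3),
$$\rho(A)\le Q2^{j-1}+2c\,2^j=(Q/2+2c)\,2^j.\qquad∎$$

### 4.4 From Anchored States to Parallel Algorithms

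It remains to turn anchoring into a reduction in the number of clusters.

**Lemma 8 (Shrink).** *Let $N>k$. Suppose a state has between 2 and $N$ clusters, and is $Q$-anchored by $O((N/k)\log n)$ landmarks for a known $Q$. W.h.p., in $O(1)$ rounds, raises and $12c(Q+4c)$-merges reduce the number of clusters to at most $Nk^{-1/9}$.*

*Proof.* Compute $(2^j,1)$-lists for $j=0,\dots,J$. Raise each cluster to the largest $j$ at which its list is empty, if there is such a $j$ above its level. Now each cluster $A$ has another cluster within distance $2c\,2^{\lambda(A)}$. By (1), $d(A,A)\le4c\,2^{\lambda(A)}$.

Some $a\in A$ satisfies $\rho(\{a\})+d(a,A)\le\rho(A)+d(A,A)$. Associate $A$ with the landmark $z$ nearest to $a$. Then $d(z,A)\le(Q+4c)2^{\lambda(A)}$.

For each level $j$, call Gather once with $R=(Q+4c)2^j$ and $\Delta=\lfloor\sqrt k\rfloor$. Clusters with the same level, size class and landmark are pairwise within $2R$. So at most $\Delta$ of them remain ungrouped. By Lemma 3, the number of clusters afterwards is at most
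$$12N\Delta^{-1/4}+\Delta\cdot O\big((N/k)\log^3n\big)\le Nk^{-1/9}.\qquad∎$$

**Algorithm 3: Close Average-Linkage.** Start from the singletons at level 0, and stop as soon as one cluster remains. Let $Q_0=6c\ell+20$.

1. While there are more than $k$ clusters:
   - apply Jump;
   - apply Sweep $\lceil\log Q_0\rceil$ times;
   - apply Shrink with $Q=4c+1$.
2. Finish by Lemma 6(b).

*Proof of Theorem 1.* Jump produces a $Q_0$-anchored state. Each Sweep halves $Q-4c$, so the state passed to Shrink is $(4c+1)$-anchored by the same landmarks. Every merge is thus an $O(c^2)$-merge. By Lemma 2 the dendrogram is $O(c^2)$-close.

Each pass of the loop divides the number of clusters by at least $k^{1/9}$, so there are $O(1/\kappa)$ passes. A pass consists of $O(\log Q_0)=O(\log\log\log n)$ sweeps of $O(\log\log\log n)$ rounds each, and $O(1)$ further rounds.

Beyond Lemma 1, each cluster needs $\tilde O(k^2)$ words of storage and communication, and each simulation fits on one machine. This is within the stated memory bounds. Every subroutine uses fresh randomness, and a union bound completes the proof. ∎

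*Proof of Theorem 2.* Omit the sweeps and call Shrink with $Q=Q_0$. There are still $O(1/\kappa)$ passes, and each now takes $O(1)$ rounds. Every merge is an $O(c^2\ell)$-merge, so Lemma 2 gives closeness $(\log\log n)^{O(1)}$. ∎

## 5 Limits of Fast Close Clustering

Definition 1 also applies to single-linkage, with the minimum distance between two clusters in place of the mean. The *one-versus-two-cycles conjecture* states that, with local memory $O(n^\delta)$ and polynomial total memory, no $o(\log n)$-round algorithm distinguishes one cycle of length $n$ from two cycles of length $n/2$ (see [11, 22]). The next reduction is an amplified version of one by Yaroslavtsev and Vadapalli [22].

**Proposition 1.** *Assume this conjecture, and let $\alpha=n^{o(1)}$. With local memory $O(n^\delta)$ and polynomial total memory, no $o(\log n)$-round algorithm computes an $\alpha$-close single-linkage dendrogram, with heights, for all Euclidean inputs of Theorem 1.*

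*Proof.* Let $t=\lceil\alpha^2\rceil$. Map each vertex of the given graph to the indicator vector of its neighborhood of radius $t$. By doubling, this takes $O(1+\log t)=o(\log n)$ rounds. Adjacent vertices are mapped to distance $\sqrt2$, and vertices of different cycles to distance $\sqrt{4t+2}>2\alpha$.

With one cycle, every partition into several clusters has two clusters within distance $\sqrt2$. So all heights are at most $\sqrt2$. With two cycles, the first merge that joins them costs more than $2\alpha$, so its height exceeds 2. The largest height distinguishes the two cases. ∎

Bringing the constant in Theorem 1 close to 1 would have consequences for maximal matching. With this local memory, the best published bound we know for that problem is $\tilde O(\sqrt{\log n})$ rounds [12].

**Proposition 2.** *For $\alpha<3/2$, bipartite maximal matching reduces, in $O(1)$ rounds and $\tilde O(n^2)$ total memory, to $\alpha$-close average-linkage in a metric given as a matrix.*

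*Proof.* Put adjacent vertices at distance 1 and all other pairs at distance 2. The graph has no triangles, so a cluster formed by an edge is at distance at least $3/2$ from every other cluster. While two adjacent singletons remain, the minimum distance is 1. By induction, every merge made during this time joins two adjacent singletons. The edges whose endpoints are sibling leaves therefore form a maximal matching. ∎

## 6 Conclusion and Future Work

On metric inputs of polynomial aspect ratio, average-linkage has a constant-close algorithm that uses $O((\log\log\log n)^2)$ rounds, regardless of the dimension. The result is asymptotic: the constants are large, and we have not evaluated the algorithm experimentally.

Our results do not settle whether constant closeness and constant rounds can be achieved together. They also do not cover centroid-linkage or Ward's method. There an approximate merge can decrease the minimum distance, so Lemmas 2 and 3 would both need replacements.
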